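\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\begin{frontmatter}

\title{Static Stabilization of Switched Systems:\\
One history per state is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alves Lima, Della Rossa and Girard recently proved the following for
discrete-time switched linear systems with finitely many modes: if a
controller with memory achieves uniform exponential stability under
arbitrary switching, then so does a static feedback. We give a short proof,
which treats the mode-independent and mode-dependent cases together. To each
state we attach one history of the given controller that ends there and has
nearly the smallest guaranteed bound, and we apply the input prescribed
after that history. The argument needs no dynamic programming, convexity or
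compactness, and it is valid for any set of modes and for nonlinear dynamics.
The resulting feedback, which may be discontinuous, keeps the overshoot
constant and loses arbitrarily little in decay rate. For linear modes, one
further step makes it homogeneous of degree one and robustly stabilizing.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched system moves, at each instant, according to one of several
dynamics, called modes; see \citet{Lib03} for an introduction. In some
problems the designer picks the mode \citep{GerCol06,JunMas17}. Here the mode
is imposed from outside, and a separate control input has to stabilize the
system whatever the switching turns out to be.

Several kinds of controllers have been proposed for this task. Some are
static and piecewise linear \citep{BlaMiaSav07,DelRosAlv24}, while others are
linear in the state and store past modes \citep{LeeKha09}. A controller is
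called \emph{mode-dependent} if it may read the current mode, and
\emph{mode-independent} otherwise. The best achievable decay rates in the two
settings are studied, by means of seminorms, in \citet{HuSheLee17,HuSheLee18}.
With so many architectures available, one is led to ask:

\textit{Can a record of past states and modes make it possible to stabilize
a system that no static feedback stabilizes?}

\citet{AlvDelGir26} showed that it cannot, for discrete-time linear systems
with finitely many modes and uniform exponential stability. Their proof
minimizes a worst-case infinite-horizon cost over all controllers with
memory. By rescaling and superposing controllers, they show that the optimal
cost is a norm. They then invoke the dynamic programming principle, prove by
coercivity that the infimum in the Bellman equation is attained, and take a
minimizer as the feedback. The mode-dependent case uses a second Bellman
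equation.

We give a proof in which none of these steps appears. We keep the given
controller fixed and look at the ways in which it can \emph{arrive} at a
state $x$. If it arrives after $k$ steps from $x_0$, the stability estimate
bounds $\|x\|$ by a constant times $\gamma^k\|x_0\|$, where $\gamma<1$ is the
decay rate. The infimum of $\gamma^k\|x_0\|$ over all arrivals at $x$ is a
Lyapunov function for the static feedback that copies the input used after a
nearly optimal arrival. This proves both cases of the theorem, and it uses
neither the linearity of the modes nor their number. Linearity enters only in
a corollary, where we recover the additional conclusions of
\citet{AlvDelGir26}: a homogeneous feedback, a Lyapunov norm, and robustness.

The device of copying a strategy at a best-ranked history is borrowed from
the theory of infinite games, where it is used to obtain positional
strategies. See \citet{EmeJut91} and, for a general formulation,
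\citet[Theorem~3.2]{Ohl23}. Our contribution is to observe that the stability
estimate itself supplies the ranking. The corollary rests on the classical
idea of combining inputs with the same coefficients as states
\citep{GutCwi86,Bla94}. The passage from a static stabilizer to a homogeneous
and robust one is known for finitely many modes
\citep[Theorem~1]{AlvDelGir25}. None of these results is assumed in our
proofs.

\subsection{Organization and notation}

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main}
contains the theorem and its corollary, and Section~\ref{sec:conc} concludes.

\textbf{Notation:} We write $\N=\{0,1,2,\dots\}$, and $\|\cdot\|$ for the
Euclidean norm. The empty string is $\epsilon$, and $0^0=1$. A map $g$ on
$\R^n$ is \emph{homogeneous of degree one} if $g(tx)=tg(x)$ for all $t\in\R$
and $x\in\R^n$.

\section{Preliminaries}\label{sec:prelim}

The stabilizability notions below are those of \citet{AlvDelGir26}, written
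so that the two information patterns share one notation.

\subsection{Controllers and stabilizability notions}

Let $\Sigma$ be a nonempty set of modes, with matrices $A_i\in\R^{n\times n}$
and $B_i\in\R^{n\times m}$ for $i\in\Sigma$. We consider
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad k\in\N,
\end{equation}
where the switching signal $\sigma:\N\to\Sigma$ is arbitrary.

A \emph{history} of length $k\in\N$ is a tuple
\[
h=(x_k,\dots,x_0;\,i_{k-1},\dots,i_0)
\]
of states $x_j\in\R^n$ and modes $i_j\in\Sigma$. We say that $h$ \emph{ends
at} $x_k$, and we denote the set of all histories by $\cH$.

\begin{defn}\label{def:ctrl}
A \emph{controller with memory} is a map $\Psi:\Sigma\times\cH\to\R^m$. It
applies $u(k)=\Psi(\sigma(k),h(k))$, where
\[
h(k)=(x(k),\dots,x(0);\,\sigma(k-1),\dots,\sigma(0)).
\]
A \emph{static feedback} is a map $\Phi:\Sigma\times\R^n\to\R^m$. It applies
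$u(k)=\Phi(\sigma(k),x(k))$. A map of either kind is \emph{mode-independent}
if it does not depend on its first argument.
\end{defn}

No regularity is required of these maps. A mode-independent controller with
memory still has access to all past modes.

\begin{defn}\label{def:ues}
The closed loop is \emph{uniformly exponentially stable} (UES), with
constants $M>0$ and $\gamma\in[0,1)$, if
\begin{equation}\label{eq:ues}
\|x(k)\|\le M\gamma^k\|x(0)\|
\end{equation}
for all $x(0)\in\R^n$, all $\sigma:\N\to\Sigma$ and all $k\in\N$.
\end{defn}

\begin{defn}\label{def:stab}
System~\eqref{eq:sys} is called
\begin{itemize}
\item IFS, if some mode-independent static feedback makes the closed loop UES;
\item DFS, if some static feedback does so;
\item IFS$_m$, if some mode-independent controller with memory does so;
\item DFS$_m$, if some controller with memory does so.
\end{itemize}
\end{defn}

For the corollary we also need to perturb the closed loop. Given a static
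feedback $\Phi$, let
\[
F_\Phi(x):=\{A_ix+B_i\Phi(i,x)\mid i\in\Sigma\}.
\]

\begin{defn}\label{def:rob}
The inclusion $x^+\in F_\Phi(x)$ is \emph{robustly UES} if, for some
$\delta>0$, an estimate of the form~\eqref{eq:ues} holds uniformly over all
solutions of
\begin{equation}\label{eq:pert}
\begin{gathered}
x^+=y+d,\qquad y\in F_\Phi(x+e),\\
\|e\|\le\delta\|x\|,\qquad \|d\|\le\delta\max\{\|x\|,\|y\|\}.
\end{gathered}
\end{equation}
\end{defn}

This gives robustness in the sense of \citet{KelTee05}, with perturbation
radius $\delta\|\cdot\|$. The maximum in~\eqref{eq:pert} covers both
conventions in use, which evaluate the radius for $d$ at $x$ or at $y$.

\section{Main result}\label{sec:main}

For finite $\Sigma$, Items (A) and (B) below form Theorem~1 of
\citet{AlvDelGir26}.

\begin{thm}\label{thm:main}
For any nonempty set of modes $\Sigma$:
\begin{enumerate}
\item[(A)] system~\eqref{eq:sys} is IFS$_m$ if and only if it is IFS;
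\item[(B)] system~\eqref{eq:sys} is DFS$_m$ if and only if it is DFS.
\end{enumerate}
More precisely, let a controller with memory $\Psi$ achieve UES with
constants $(M,\gamma)$, and let $\rho\in(\gamma,1)$. Then some static
feedback $\Phi$ achieves UES with constants $(M,\rho)$, and $\Phi$ is
mode-independent if $\Psi$ is.
\end{thm}

\begin{pf}
A static feedback is a special controller with memory, so it suffices to
prove the last assertion.

Call a history $h=(x_k,\dots,x_0;\,i_{k-1},\dots,i_0)$ a \emph{run} if it is
produced by the closed loop with $\Psi$, for some initial state and some
switching signal. Give it the weight $w(h):=\gamma^k\|x_0\|$, and set
\[
V(x):=\inf\{w(h)\mid h\text{ is a run ending at }x\}.
\]
By~\eqref{eq:ues}, every run ending at $x$ has weight at least $\|x\|/M$. The
run $(x;\epsilon)$ of length zero has weight $\|x\|$. Hence
\begin{equation}\label{eq:bounds}
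\|x\|/M\le V(x)\le\|x\|.
\end{equation}

For each $x$, choose a run $h_x$ ending at $x$ such that
$\gamma\,w(h_x)\le\rho V(x)$. For $x\ne0$ this is possible because $V(x)>0$
and $\rho>\gamma$. For $x=0$, take $(0;\epsilon)$. Define
\[
\Phi(i,x):=\Psi(i,h_x).
\]
If $\Psi$ does not depend on $i$, neither does $\Phi$.

Let $x\in\R^n$ and $i\in\Sigma$. Since switching is arbitrary, $h_x$ can be
continued for one step with mode $i$. The resulting run ends at
$A_ix+B_i\Phi(i,x)$ and has weight $\gamma\,w(h_x)$. Therefore
\begin{equation}\label{eq:decrease}
V\big(A_ix+B_i\Phi(i,x)\big)\le\gamma\,w(h_x)\le\rho V(x).
\end{equation}
By~\eqref{eq:bounds} and~\eqref{eq:decrease}, every solution of the closed
loop with $\Phi$ satisfies
\[
\|x(k)\|\le MV(x(k))\le M\rho^kV(x(0))\le M\rho^k\|x(0)\|,
\]
as claimed.\hfill$\square$
\end{pf}

The run $h_x$ is chosen once and for all, and it need not be the way the
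system actually reached $x$. This is why $\Phi$ is static.

The proof of the theorem is complete at this point. To obtain the further
properties established in \citet{AlvDelGir26}, we use linearity to
convexify $V$.

\begin{cor}[Homogeneity and robustness]\label{cor:rob}
Let $\Psi$, $M$ and $\gamma$ be as in Theorem~\ref{thm:main}, and let
$\mu\in(\gamma,1)$. There are a norm $W$ on $\R^n$ and a static feedback
$\widehat\Phi$, homogeneous of degree one in $x$ and mode-independent if
$\Psi$ is, such that
\begin{equation}\label{eq:norm}
W\big(A_ix+B_i\widehat\Phi(i,x)\big)\le\mu W(x)
\end{equation}
for all $x\in\R^n$ and $i\in\Sigma$. Moreover, $x^+\in F_{\widehat\Phi}(x)$
is robustly UES. In particular, system~\eqref{eq:sys} is IFS (respectively,
DFS) if and only if some mode-independent (respectively, mode-dependent)
static feedback makes it robustly UES.
\end{cor}

\begin{pf}
Take $V$ and $\Phi$ from the proof of Theorem~\ref{thm:main}, with
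$\rho\in(\gamma,\mu)$, and define
\[
W(x):=\inf\Big\{\sum_j|\lambda_j|V(z_j)\;\Big|\;x=\sum_j\lambda_jz_j\Big\},
\]
where the sums are finite, $\lambda_j\in\R$ and $z_j\in\R^n$.
By~\eqref{eq:bounds} and the triangle inequality,
$\|x\|/M\le W(x)\le\|x\|$. Decompositions can be scaled and concatenated, so
$W$ is a norm.

On each line through the origin, choose one point $x\neq0$ and one
decomposition $x=\sum_j\lambda_jz_j$ with
$\rho\sum_j|\lambda_j|V(z_j)\le\mu W(x)$. On that line, set
\[
\widehat\Phi(i,tx):=t\sum_j\lambda_j\Phi(i,z_j),\qquad t\in\R.
\]
This defines a feedback that is homogeneous of degree one, and
mode-independent if $\Phi$ is. At the chosen point,
\[
A_ix+B_i\widehat\Phi(i,x)=\sum_j\lambda_j\big(A_iz_j+B_i\Phi(i,z_j)\big).
\]
By the definition of $W$ and by~\eqref{eq:decrease}, this vector has $W$-norm
at most $\rho\sum_j|\lambda_j|V(z_j)\le\mu W(x)$. Thus~\eqref{eq:norm} holds
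at $x$, and by homogeneity on the whole line.

For robustness, choose $\eta>0$ with $\theta:=\mu(1+\eta)+\eta<1$, and put
$\delta:=\eta/M$. In~\eqref{eq:pert}, applied to $\widehat\Phi$, we have
$W(e)\le\|e\|\le\eta W(x)$. Hence, by~\eqref{eq:norm},
\[
W(y)\le\mu(1+\eta)W(x)\le W(x).
\]
It follows that $W(d)\le\eta\max\{W(x),W(y)\}=\eta W(x)$, and so
$W(x^+)\le\theta W(x)$. All perturbed solutions therefore satisfy
$\|x(k)\|\le M\theta^k\|x(0)\|$. The final equivalence follows, since static
feedbacks are controllers with memory and~\eqref{eq:pert} allows
$e=d=0$.\hfill$\square$
\end{pf}

\begin{rem}
The proof of Theorem~\ref{thm:main} uses the dynamics only to name the next
state. It holds word for word when $A_ix+B_iu$ is replaced by $f_i(x,u)$, for
arbitrary maps $f_i:\R^n\times U\to\R^n$ and any input set $U$. What it does
need is that every run can be continued by every mode. Without this property
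the conclusion can fail. If the mode is unknown but constant, there are
compact families of linear systems that a dynamic feedback stabilizes
exponentially and no static state feedback stabilizes
\citep[Theorems~9 and~15]{ShaHeiWaa26}.
\end{rem}

\begin{rem}
Our result is an existence statement. The feedbacks $\Phi$ and $\widehat\Phi$
are obtained by pointwise choices, and we do not claim that they are
continuous or measurable. The theorem of \citet{AlvDelGir26} asserts no such
regularity either. When $\Sigma$ is finite, an IFS or DFS system also admits a
piecewise linear stabilizer of the corresponding type, which can be computed
from linear matrix inequalities \citep[Corollary~1 and Theorem~2]{AlvDelGir25}.
\end{rem}

\section{Conclusion}\label{sec:conc}

In discrete time and under arbitrary switching, a uniformly exponentially
stabilizing controller with memory can be made static by retaining one well
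chosen history for each state. This step requires neither linear dynamics nor
finitely many modes. Linearity is used afterwards, to make the feedback
homogeneous and the Lyapunov function a norm, from which robustness follows.

The construction relies on measuring the full state. It would be interesting
to know whether a similar selection of histories can reduce the memory of
output-feedback controllers.

\end{document}
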